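# Approximation Trade-Offs in Multi-Objective Optimization and the Completeness of Weighted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which approximability results for multi-objective problems imply which others. We consider *linear problems*, whose solutions are subsets of a ground set and whose objectives are sums of arbitrary nonnegative element weights. The number of objectives and the ratios are constants, and ratios are taken up to a factor $1+\varepsilon$.

Assuming $\mathrm P\ne\mathrm{NP}$, a set of approximation guarantees implies a further guarantee for all linear problems if and only if the latter arises from a single member of the set by forming weighted sums of objectives. For minimization this is a bin packing condition. For maximization only the trivial implications remain. Moreover, every set of guarantees that is closed under these implications is the exact approximability region of a specially constructed linear problem, provided that the rational guarantees outside the set are recursively enumerable.

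We also construct a linear problem that is polynomial-time solvable for one objective with arbitrary weights, but for which weighted sums cannot be beaten unless $\mathrm P=\mathrm{NP}$. For $k\ge2$ objectives, rational ratios $\alpha_1,\dots,\alpha_k$ are achievable exactly if all objectives are minimized and $\sum_i1/\alpha_i\le1$. We obtain the same trade-off for the mean cycle problem and, assuming $\mathrm{NP}\neq\mathrm{RP}$, for linear programs whose projection is promised to be a 0/1 polytope.

## 1 Introduction

Paths, trees, matchings, and cuts are often judged by several criteria at once. The optimal compromises form the Pareto set, which is usually too large to compute but always has small approximations [PY00]. The quality of such an approximation is a vector with one ratio per objective. A multi-objective problem therefore has a whole region of achievable ratios, where a single-objective problem has just one threshold.

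The standard way to reach points of this region is to run a single-objective algorithm on a weighted sum of the objectives. Glaßer, Reitwießner, Schmitz, and Witek [GRSW10] show that a $\delta$-approximation for weighted sums yields the ratio $k\delta$ for $k$ minimized objectives, and that nothing similar holds for maximization. They ask for improvements or lower bounds for such implications. They also suggest that a problem may have a curve of incomparable best ratios, pointing to evidence for the traveling salesman problem [GRW09].

Later work describes precisely how well the solutions found by a scalarization approximate the Pareto set [BRTV19, HHRT23]. These results do not limit other algorithms. The hardness result for maximization in [GRSW10] applies to all algorithms, but its instances have prescribed weights. With free weights, their single-objective version is already NP-hard.

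This distinction matters, because algorithms for paths, trees, or cuts accept every weight function. One can use them to force and forbid elements and to solve linear programs over the convex hull of the solutions. Indeed, multi-objective paths and trees have approximation schemes [PY00]. Constant-factor lower bounds for problems of this kind follow from the Small Set Expansion Hypothesis. Under it, Manurangsi's result on bicliques [Man17] rules out ratios below $(2,2)$ for bipartite vertex cover and all constant ratios for bipartite independent set. We are not aware of earlier tight bounds of this kind under $\mathrm P\ne\mathrm{NP}$, or of a description of the trade-offs that can occur. Our contribution is as follows.

*Translations* (Section 3): We define one rule that derives an approximation guarantee from another by forming weighted sums. It applies to minimized, maximized, and mixed objectives. For minimization, ratios $\alpha$ yield ratios $\beta$ by this rule exactly if items of sizes $1/\beta_i$ can be packed into bins of sizes $1/\alpha_j$.

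*Classification of Trade-Offs* (Section 4): If $\mathrm P\ne\mathrm{NP}$, then up to factors $1+\varepsilon$ this rule produces every implication that holds for all linear problems (Theorem 4.6). Every region that respects the rule and satisfies an enumerability condition occurs (Theorem 4.7). For example, for each $r$ some linear problem has an approximation scheme for $r$ minimized objectives, but no common ratio below 2 for $r+1$. The problems that realize these regions are constructed for the purpose.

*Problems That Are Easy for One Objective* (Section 5): An exact single-objective algorithm for all weights gives nothing beyond weighted sums in general. The same is true of an explicit linear programming formulation. Table 1 lists the results and their assumptions.

| Problem | One objective | Lower bounds assume | Ref. |
|---|---|---|---|
| A constructed linear problem | in P | $\mathrm P\ne\mathrm{NP}$ | Thm. 5.2 |
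| Vertices of a projected linear program, promised to be 0/1 | in P | $\mathrm{NP}\ne\mathrm{RP}$ | Thm. 5.4 |
| Mean cycle | in P | $\mathrm P\ne\mathrm{NP}$ | Thm. 5.7 |

Table 1: For each problem and $k\ge2$, rational ratios $\alpha$ are achievable if and only if all objectives are minimized and $\sum_i1/\alpha_i\le1$.

Several earlier ideas enter the proofs. Lee, Onn, and Weismantel [LOW11] obtain oracle lower bounds by hiding one solution among sets defined by cardinalities. Dobzinski and Vondrák [DV12] use list decoding to turn oracle lower bounds for submodular maximization into computational hardness. Our linear program combines low-degree extensions [BFLS91] with local distributions as in [SA90, FWK05]. Identifying a codeword by its value at one point goes back to [STV01].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $c(S)=\sum_{e\in S}c(e)$. A *direction* for $k$ objectives is a vector ${\leftarrow}\in\{\le,\ge\}^k$. Objective $i$ is minimized if $\leftarrow_i$ is $\le$, and maximized otherwise.

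**Definition 2.1 (Linear Problem).** A *linear problem* $\Pi$ assigns to each string $x$ a ground set $E_x$ and a family $F_x$ of feasible subsets of $E_x$. The ground set is computable, and membership in $F_x$ is decidable, in polynomial time. The $k$-objective problem $\Pi^{\leftarrow}$ has instances $(x,c_1,\dots,c_k)$ with arbitrary $c_i\colon E_x\to\mathbb N$. Its solutions are the sets $S\in F_x$, with values $f_i(S)=c_i(S)$.

Rational weights reduce to integral ones by scaling. Let $\mathcal O$ be a $k$-objective problem and $\alpha\in[1,\infty)^k$. A solution $S$ *$\alpha$-dominates* a vector $b$ if $f_i(S)\le\alpha_ib_i$ for all minimized $i$ and $f_i(S)\ge b_i/\alpha_i$ for all maximized $i$. We use two solution notions from [GRSW10].

> **$\mathrm D^\alpha$-$\mathcal O$**
> Input: an instance and a vector $b\in\mathbb Q_{\ge0}^k$
> Output: a solution that $\alpha$-dominates $b$, or the correct report that no solution $(1,\dots,1)$-dominates $b$

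> **$\mathrm E^\alpha$-$\mathcal O$**
> Input: an instance
> Output: a set of solutions such that the value of every solution is $\alpha$-dominated by a member of the set

Up to an arbitrarily small factor $1+\varepsilon$ in the ratios, one notion is polynomial-time solvable if and only if the other is [PY00], [GRSW10, Theorem 5.1]. NP-hardness refers to polynomial-time Turing reductions.

**Definition 2.2 (Guarantees and Regions).** A *guarantee* is a pair $g=(\leftarrow,\alpha)$ with any number of objectives. For $\lambda\ge1$ let $\lambda g=(\leftarrow,\lambda\alpha)$. The *approximability region* of $\Pi$ is
$$R(\Pi)=\{(\leftarrow,\alpha)\mid \mathrm D^{(1+\varepsilon)\alpha}\text{-}\Pi^{\leftarrow}\text{ is polynomial-time solvable for every }\varepsilon>0\}.$$

We call $g$ *rational* if $\alpha$ is rational, and *NP-hard for $\Pi$* if $\mathrm D^\alpha$-$\Pi^\leftarrow$ is NP-hard. We write $g<h$ if both have the same direction and every ratio of $g$ is strictly smaller than the corresponding ratio of $h$. Every region is *closed under limits*: it contains $g$ if it contains $(1+\varepsilon)g$ for all $\varepsilon>0$.

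## 3 Translations Between Guarantees

If the values of a target solution are scaled to $(1,\dots,1)$, then $g=(\leftarrow,\alpha)$ accepts the values in
$$Q(g)=\{y\ge0\mid y_i\le\alpha_i\text{ for minimized }i,\quad y_i\ge1/\alpha_i\text{ for maximized }i\}.$$
A matrix is *stochastic* if it is nonnegative and each row sums to 1.

**Definition 3.1 (Derivation).** Let $g$ have $r$ objectives and let $h$ have $k$ objectives. We say that $g$ *derives* $h$, written $g\vdash h$, if there is a stochastic $r\times k$ matrix $W$ such that for all $y\in\mathbb R_{\ge0}^k$,
$$Wy\in Q(g)\ \Longrightarrow\ y\in Q(h).$$

A derivation stays valid when the ratios of $h$ are increased. The next theorem extends the weighted-sum translations of [MRS+98, GRSW10].

**Theorem 3.2.** *If $g\in R(\Pi)$ and $g\vdash h$, then $h\in R(\Pi)$.*

*Proof.* Let $\alpha$ and $\beta$ be the ratios of $g$ and $h$, and let $W$ witness the derivation. Fix a small rational $\tau>0$ and a rational matrix $W'$ with $W\le W'\le(1+\tau)W$. Given weights $c_1,\dots,c_k$, we compute a set that approximates every solution $S^*$.

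We try all vectors $v$ whose entries are 0 or powers of $1+\tau$ between 1 and the total weight. There are polynomially many, and one satisfies $v_i\le c_i(S^*)\le(1+\tau)v_i$ for all $i$.

Suppose that $v\neq0$. Put $a_i=c_i/v_i$ if $v_i>0$, and let each remaining $a_i$ be a copy of one of these functions. The weights $c'_j=\sum_iW'_{ji}a_i$ satisfy $1\le c'_j(S^*)\le(1+\tau)^2$. For each minimized $i$ with $v_i=0$, add a large multiple of $c_i$ to every minimized $c'_j$. This does not change the values of $S^*$. If such an $i$ exists, then $g$ has a minimized objective, since otherwise large multiples of $(1,\dots,1)$ would contradict $g\vdash h$.

Call the algorithm for $(1+\tau)g$ with bound $(1+\tau)^2$ on minimized objectives and bound 1 on maximized ones. It returns a solution $S$, and the added terms ensure $c_i(S)=0$ for all minimized $i$ with $v_i=0$. The vector $y=(a_i(S))_i$ satisfies $Wy\in Q((1+\tau)^3g)$.

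By Hoffman's error bound [Hof52], a point that violates a fixed feasible linear system by $O(\tau)$ has distance $O(\tau)$ from its solution set. Hence $y$ has distance $O(\tau)$ from $\{y'\ge0\mid Wy'\in Q(g)\}\subseteq Q(h)$. So $S$ approximates $S^*$ with ratios $(1+O(\tau))\beta$.

If $v=0$, we make the same call with all $a_i$ and all bounds equal to 0. $\square$

**Proposition 3.3.** *Let $g$ have ratios $\alpha_1,\dots,\alpha_r$ and let $h$ have ratios $\beta_1,\dots,\beta_k$.*

1. *If all objectives are minimized, then $g\vdash h$ if and only if there is a map $\pi\colon[k]\to[r]$ with $\sum_{i:\pi(i)=j}1/\beta_i\le1/\alpha_j$ for all $j$.*
2. *If all objectives are maximized, then $g\vdash h$ if and only if there is an injective map $\pi\colon[k]\to[r]$ with $\alpha_{\pi(i)}\le\beta_i$ for all $i$.*

*Proof.* 1. Since $W\ge0$, the coordinate $y_i$ can be largest when all other coordinates vanish. So $W$ witnesses the derivation exactly if every $i$ has some $j$ with $W_{ji}\ge\alpha_j/\beta_i$. A stochastic matrix with this property exists exactly if $\pi$ does.

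2. Fix $y_i$ and let all other coordinates grow. This satisfies every row of $W$ other than the $i$-th unit vector. So $W$ witnesses the derivation exactly if, for every $i$, some row $j$ is the $i$-th unit vector and has $\alpha_j\le\beta_i$. $\square$

Mixed directions permit further derivations. For example, $y_1,\dots,y_k\le1$ and $\frac1k\sum_iy_i\ge1$ force $y=(1,\dots,1)$. Thus an approximation scheme for one maximized and $k$ minimized objectives yields one for $k$ objectives of any directions.

## 4 Classification of Trade-Offs

We show that any enumerable set of guarantees can be made hard while all guarantees that derive none of them stay easy.

**Theorem 4.1.** *For every recursively enumerable set $H$ of rational guarantees there is a linear problem $\Pi_H$ with the following properties.*

1. *If $g<h$ for some $h\in H$, then $g$ is NP-hard for $\Pi_H$.*
2. *If $g$ derives no member of $H$, then $g\in R(\Pi_H)$.*

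### 4.1 The Construction

The feasible sets are encoded satisfying assignments, together with all sets whose cardinalities nearly or actually violate a guarantee from $H$.

**Definition 4.2 (The Problem $\Pi_H$).** Fix a machine that enumerates $H$. A valid string is a triple $(h,\varphi,1^n)$ with $n\ge5$ such that:

- $h=(\leftarrow,\beta)$ is enumerated within $n$ steps, has $k\le n$ objectives, and satisfies $\beta_i\le n$ for all $i$.
- $\varphi$ is a Boolean formula in $n$ variables, which need not all occur.

Let $m$ be the least prime with $m\ge n^8$. The ground set is the union of the *blocks* $B_i=\{i\}\times\mathbb F_m^2$ for $i\in[k]$, and its size is $N=km^2$. For $a\in\{0,1\}^n$ let $p_a(t)=\sum_{l=1}^{n}a_lt^{l-1}$ and
$$C_a=\{(i,t,p_a(t))\mid i\in[k],\ t\in\mathbb F_m\}.$$
A set $S$ is a *decoy* if

- $|S\cap B_i|\ge(\beta_i-1/n)m$ for some $i$ that is minimized in $h$, or
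- $|S\cap B_i|\le(1/\beta_i+1/n)m$ for some $i$ that is maximized in $h$.

The feasible sets are the decoys and the sets $C_a$ for which $a$ satisfies $\varphi$. Invalid strings have no feasible sets.

*Proof of Theorem 4.1.1.* Let $g=(\leftarrow,\alpha)<h$. Given $\varphi$, choose $n$ so large that $(h,\varphi,1^n)$ is valid and, for all $i$, both $\alpha_i<\beta_i-1/n$ and $1/\alpha_i>1/\beta_i+1/n$. Let $c_i(S)=|S\cap B_i|$ and $b=(m,\dots,m)$. Every $C_a$ has value $b$, and no decoy $\alpha$-dominates $b$. Hence $\mathrm D^\alpha$ returns a solution if and only if $\varphi$ is satisfiable. $\square$

### 4.2 Approximation for Arbitrary Weights

For the second part the weights are arbitrary, and they may single out some $C_a$. We show that they then contain enough information to recover $a$. A set $P\subseteq B_i$ *reveals* $a$ if
$$|P\cap C_a|>2\sqrt{n|P|}.$$

**Lemma 4.3** ([Sud97])**.** *Given $P\subseteq B_i$, all $a$ revealed by $P$ can be listed in time polynomial in $n$.*

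This is Sudan's algorithm, which lists all polynomials of degree less than $n$ that pass through more than $2\sqrt{nL}$ of $L$ distinct points of $\mathbb F_m^2$. It is deterministic here, since the field has polynomial size.

Fix a guarantee $g$ with ratios $\alpha_1,\dots,\alpha_r$ that derives no member of $H$, and fix a small rational $\varepsilon>0$. Consider a valid string and weights $c_1,\dots,c_r$. The index $i$ refers to blocks and the index $j$ to the objectives of $g$.

The *scale* of a set $S$ is the vector $M$ with $M_j=\max_{e\in S}c_j(e)$, where $\max\emptyset=0$. There are at most $(N+1)^r$ scales.

**Lemma 4.4.** *In polynomial time one can compute a set of decoys that contains, for every decoy $S$, some $S'$ with $|c_j(S')-c_j(S)|\le\varepsilon c_j(S)$ for all $j$.*

*Proof.* Try every scale $M$ and every block $i$. Discard the elements with $c_j(e)>M_j$ for some $j$. For $M_j>0$, round $c_j$ down to multiples of $\varepsilon M_j/N$. Dynamic programming finds one set for each attainable combination of rounded values and cardinality in $B_i$. Keep the decoys among these sets. If $M$ is the scale of $S$ and block $i$ makes $S$ a decoy, then the set found for $S$ is a decoy, and its error is at most $\varepsilon M_j\le\varepsilon c_j(S)$. $\square$

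For a scale $M$, we partition the elements that satisfy $c_j(e)\le M_j$ for all $j$ into *classes*. Call $e$ *$j$-tiny* if $c_j(e)\le\varepsilon M_j/N$. Divide the remaining range $(\varepsilon M_j/N,M_j]$ geometrically into intervals with ratio at most $1+\varepsilon$. Two elements belong to the same class if they lie in the same block and, for each $j$, they are both $j$-tiny or their weights $c_j$ lie in the same interval.

Each block has at most $(2+\log_{1+\varepsilon}(N/\varepsilon))^r$ classes. Since $N\le4n^{17}$, there is a constant $n_0\ge1/\varepsilon$ such that this number is at most $n$ whenever $n\ge n_0$.

**Lemma 4.5.** *Let $n\ge n_0$, let $C=C_a$, and let $M$ be the scale of $C$. If no class for $M$ reveals $a$, then there is a decoy $S$ with*
$$c_j(S)\le(1+2\varepsilon)\,\alpha_j\,c_j(C)\qquad\text{for minimized }j,$$
$$c_j(S)\ge\frac{(1-\varepsilon)/\alpha_j-2\varepsilon}{1+\varepsilon}\;c_j(C)\qquad\text{for maximized }j.$$

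*Proof.* For a class $P$ let $s_P=|P\cap C|$. Call $P$ *large* if $s_P\ge4n^3$. Since $P$ does not reveal $a$, we have $s_P^2\le4n|P|$. Therefore
$$|P|\ge n^2s_P\quad\text{for every large class }P.\tag{1}$$
Let $C^1$ be the part of $C$ in large classes and let $C^0=C\setminus C^1$. Then $C^0$ has at most $4n^4$ elements in each block.

*Choice of cardinalities.* Define a stochastic matrix by $W_{ji}=c_j(C^1\cap B_i)/c_j(C^1)$. If the denominator vanishes, choose any stochastic row. In the rows of maximized objectives, replace the entries below $\varepsilon/k$ by 0 and rescale the row to sum 1. Call the resulting matrix $\widetilde W$. In these rows $W\ge(1-\varepsilon)\widetilde W$, and all positive entries of $\widetilde W$ are at least $\varepsilon/k$.

As $g$ does not derive $h$, there is some $y\ge0$ with $\widetilde Wy\in Q(g)$ and $y\notin Q(h)$. Replace each $y_i$ by $\min\{y_i,n^2\}$. Both properties survive. The rows of minimized objectives only decrease. A row of a maximized objective either keeps its value or still has value at least $n^2\varepsilon/k\ge1$. Finally, $y\notin Q(h)$ remains true because $n^2>\beta_i$. We obtain
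$$(Wy)_j\le\alpha_j\ \text{ for minimized }j,\qquad(Wy)_j\ge(1-\varepsilon)/\alpha_j\ \text{ for maximized }j.\tag{2}$$

*The decoy.* Let $S$ consist of $C^0$ and any $\lfloor y_is_P\rfloor$ elements from each large class $P\subseteq B_i$, for all $i$. These elements exist by (1). For every $i$,
$$\bigl|\,|S\cap B_i|-y_im\,\bigr|\le4n^6+n\le m/n.$$
Since $y\notin Q(h)$, the set $S$ is a decoy.

*Its values.* Fix $j$ and put $v=c_j(C)\ge M_j$. If $P\subseteq B_i$ is a large class that is not $j$-tiny, then $1/s_P\le\varepsilon$ gives
$$\frac{y_i-\varepsilon}{1+\varepsilon}\,c_j(C\cap P)\le c_j(S\cap P)\le(1+\varepsilon)\,y_i\,c_j(C\cap P).$$
All $j$-tiny elements together weigh at most $\varepsilon v$. Because $y_is_P\le|P|$, the sum of $y_ic_j(C\cap P)$ over all large $j$-tiny classes is also at most $\varepsilon v$. Summing over the classes yields
$$c_j(S)\le c_j(C^0)+(1+\varepsilon)(Wy)_j\,c_j(C^1)+\varepsilon v,$$
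$$(1+\varepsilon)\,c_j(S)\ge c_j(C^0)+(Wy)_j\,c_j(C^1)-2\varepsilon v.$$
The assertion follows from (2) and $\alpha_j\ge1$. $\square$

*Proof of Theorem 4.1.2.* We output the decoys of Lemma 4.4 and some of the sets $C_a$. If $n<n_0$, we try all assignments $a$. Otherwise we apply Lemma 4.3 to every class of every scale. We output $C_a$ for each assignment found that satisfies $\varphi$. This takes polynomial time.

Every decoy is approximated by Lemma 4.4. Every feasible $C_a$ that is missing from the output is approximated by a decoy according to Lemma 4.5, and hence by a member of the output. The resulting ratios tend to $\alpha$ as $\varepsilon\to0$. So $g\in R(\Pi_H)$. $\square$

### 4.3 Implications and Regions

**Theorem 4.6 (Completeness).** *Assume $\mathrm P\ne\mathrm{NP}$. For every set $G$ of guarantees and every guarantee $h$, the following statements are equivalent.*

1. *Every linear problem $\Pi$ with $G\subseteq R(\Pi)$ satisfies $h\in R(\Pi)$.*
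2. *For every $\varepsilon>0$ there is some $g\in G$ with $g\vdash(1+\varepsilon)h$.*

*Proof.* Statement 2 implies statement 1 by Theorem 3.2 and closure under limits. Suppose that statement 2 fails for $\varepsilon$. Choose a rational $h'$ with $(1+\varepsilon/2)h<h'<(1+\varepsilon)h$, and let $H=\{h'\}$. No member of $G$ derives $h'$, so $G\subseteq R(\Pi_H)$. But $(1+\varepsilon/2)h$ is NP-hard for $\Pi_H$. $\square$

**Theorem 4.7 (Classification).** *Assume $\mathrm P\ne\mathrm{NP}$. Let $R$ be a set of guarantees such that the rational guarantees outside $R$ are recursively enumerable. Then $R$ is the approximability region of a linear problem if and only if it is closed under derivation and under limits.*

*Proof.* Both conditions are necessary by Section 2 and Theorem 3.2. For sufficiency, let $H$ consist of the rational guarantees outside $R$. No member of $R$ derives a member of $H$, so $R\subseteq R(\Pi_H)$.

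If $g\notin R$, then $(1+\varepsilon)g\notin R$ for some $\varepsilon>0$. Any rational $h$ with $(1+\varepsilon/2)g<h<(1+\varepsilon)g$ derives $(1+\varepsilon)g$ and therefore lies in $H$. Thus $(1+\varepsilon/2)g$ is NP-hard for $\Pi_H$, and $g\notin R(\Pi_H)$. $\square$

Some restriction like enumerability is needed, as there are only countably many linear problems. We now specialize to two objectives and to equal ratios.

**Corollary 4.8.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $\delta\ge1$ be rational. Let $A\subseteq[\delta,\infty)^2$ be closed, symmetric, and upward closed, and let the rational points outside $A$ be recursively enumerable.*

1. *For minimization, some linear problem has threshold $\delta$ for one objective and region $A$ for two objectives if and only if $A$ contains all $\alpha$ with $1/\alpha_1+1/\alpha_2\le1/\delta$.*
2. *For maximization, such a problem exists for every $A$.*

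*Proof.* Necessity in 1 follows from Theorem 3.2 and Proposition 3.3. For sufficiency, let $H$ consist of the rational single ratios below $\delta$ and the rational pairs outside $A$, in the respective direction. By Proposition 3.3, neither $\delta$ nor a pair in $A$ derives a member of $H$. Since $A$ is closed, Theorem 4.1 gives the claim. $\square$

Let $\rho_k(\Pi)$ be the infimum of the $\rho$ such that $R(\Pi)$ contains the ratios $(\rho,\dots,\rho)$ for $k$ objectives of a given common direction.

**Corollary 4.9.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\rho_1,\rho_2,\ldots\ge1$ be a computable sequence of rationals.*

1. *For minimization, it equals $(\rho_k(\Pi))_k$ for some linear problem $\Pi$ if and only if $\rho_k\le\lceil k/r\rceil\rho_r$ for all $k$ and $r$.*
2. *For maximization, this holds if and only if it is nondecreasing. Here the value $\infty$ may also be allowed.*

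*Proof.* By Proposition 3.3, the common ratio $\alpha$ for $r$ objectives derives the common ratio $\beta$ for $k$ objectives exactly in the following cases: $\beta\ge\lceil k/r\rceil\alpha$ for minimization, and $k\le r$ together with $\beta\ge\alpha$ for maximization. Necessity follows from Theorem 3.2. For sufficiency, apply Theorem 4.1 to the rational common ratios $\beta<\rho_k$ for all $k$. $\square$

For instance, $\rho_k=\lceil k/r\rceil$ occurs for minimization for each fixed $r$.

*Further research:* Regions ignore the dependence of the running time on $\varepsilon$, and they do not distinguish ratio 1 from ratio $1+\varepsilon$. A corresponding classification for fully polynomial schemes or for strict budget constraints remains open.

## 5 Problems That Are Easy for One Objective

Call a guarantee *basic* if it has one objective, or if all objectives are minimized and $\sum_i1/\alpha_i\le1$. An exact single-objective algorithm achieves every rational basic guarantee. Indeed, a solution within the bounds $b$ has $\sum_if_i/(\alpha_ib_i)\le1$, so a minimizer of this sum $\alpha$-dominates $b$. Objectives with $b_i=0$ receive a sufficiently large coefficient.

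Call a guarantee *critical* if all objectives are minimized and $\sum_i1/\alpha_i>1$, or if it has exactly two objectives and at least one is maximized. Every guarantee that is not basic is critical or restricts to a critical pair of objectives. Additional objectives can be given weight 0 and bound 0. It therefore suffices to prove hardness for critical guarantees.

### 5.1 Exact Linear Optimization

**Proposition 5.1.** *If all members of $H$ are critical, then a feasible set of $\Pi_H$ with minimum weight can be found in polynomial time for every weight function $c$ with values in $\mathbb Z$.*

*Proof.* A best decoy is found by sorting. Below we define sets $P_i\subseteq B_i$ with at most $3nm$ elements each. We list the assignments that they reveal and compare the corresponding feasible sets with the best decoy. It remains to show that every other $C=C_a$ is no better than some decoy. For such a set,
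$$|C\cap P_i|\le s:=4n\sqrt m,\qquad\text{where }ns+1\le m/n.$$

*All objectives of $h$ are minimized.* Decoys are then closed under supersets. So it suffices to treat the positive part of $c$ and afterwards add all elements of negative weight. Let $P_i$ consist of the $\lceil(\beta_i-1/n)m\rceil$ lightest elements of $B_i$. This set is a decoy, and $|P_i|\le\beta_i(m-s)$. At least $m-s$ elements of $C\cap B_i$ are no lighter than any element of $P_i$. Hence
$$c(C)\ge\sum_ic(P_i)/\beta_i\ge\min_ic(P_i).$$

*Both objectives of $h$ are maximized.* Decoys are then closed under subsets. So it suffices to maximize the profit $\max\{-c,0\}$ and afterwards remove all elements of positive weight. Let $P_i$ consist of the $2m$ most profitable elements of $B_i$, and let $\theta_i$ be the least profit in $P_i$. Assume $\theta_1\le\theta_2$. Remove $B_1\setminus P_1$ from $C$ and add $P_2$. The result is a decoy. We lose at most $m\theta_1$ and gain at least $m\theta_2$.

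*Objective 1 is minimized and objective 2 is maximized.* The opposite order is symmetric. Let $P_1$ consist of the $\lceil(\beta_1-1/n)m\rceil$ lightest elements of $B_1$, and $P_2$ of the $3nm$ lightest elements of $B_2$. Let $\theta_i$ be the largest weight in $P_i$. Each of the following changes turns $C$ into a decoy.

- If $\theta_2\ge0$, remove $B_2\setminus P_2$. The weight does not increase.
- If $\theta_2<0$ and $\theta_1\ge2|\theta_2|$, remove $B_1\setminus P_1$ and $B_2\setminus P_2$. The weight changes by at most $-\theta_1m/2+|\theta_2|m\le0$.
- Otherwise add $P_1\cup P_2$. This adds at most $nm$ elements of weight below $2|\theta_2|$ and at least $2nm$ elements of weight at most $-|\theta_2|$. Again the weight does not increase. $\square$

In particular, for $\delta=1$ the problems of Corollary 4.8 can be solved exactly for one objective.

**Theorem 5.2.** *There is a linear problem for which optimal solutions can be found in polynomial time for every single integer weight function, and for which every guarantee that is not basic is NP-hard.*

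*Proof.* Let $H$ consist of all rational critical guarantees. Every critical $g$ satisfies $g<h$ for some $h\in H$. Apply Theorem 4.1.1 and Proposition 5.1. $\square$

### 5.2 Explicit Linear Programs

Spanning trees, bipartite matchings, and bipartite vertex covers have linear programming formulations of polynomial size. We show that such a formulation alone does not improve on weighted sums.

**Definition 5.3 (Multi-Objective 0/1 Linear Programming).** An instance of $\mathrm{LP}^\leftarrow$ consists of a rational system $Az+A'z'\le a$ and weights $c_1,\dots,c_k\in\mathbb N^E$. It is promised that the projection of the solution set to $z\in\mathbb R^E$ is a polytope whose vertices lie in $\{0,1\}^E$. The solutions are these vertices, with values $c_i^{\mathsf T}z$.

**Theorem 5.4.** *If $(\leftarrow,\alpha)$ is not basic, then $\mathrm D^\alpha$-$\mathrm{LP}^\leftarrow$ has no randomized polynomial-time algorithm, unless $\mathrm{NP}=\mathrm{RP}$.*

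By [VV86], $\mathrm{NP}=\mathrm{RP}$ follows if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one. Let $\varphi$ be such a formula with $n$ variables. We build a linear program whose solutions are mixtures of the encoded assignment and a vector with small Euclidean norm.

*The constraint system.* Let $d_0\ge4$ be a large constant and let $d\ge d_0$ be minimal with $d^d\ge n$. Choose a prime $q$ with $d^3\le q\le2d^3$. Put $V=\mathbb F_q^d$ and $m=|V|$. Then $m\le d^{4d}$ is polynomial in $n$. A *line* always means an axis-parallel line in $V$.

Identify the variables of $\varphi$ with distinct points of the grid $\{0,\dots,d-1\}^d$. We impose the following constraints on functions $u\colon V\to\mathbb F_q$.

- On each line, $u$ is a polynomial of degree less than $d$.
- Variables have values in $\{0,1\}$, and the other grid points have value 0.
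- Each clause of $\varphi$ is satisfied.

By interpolation, every function on the grid has exactly one extension that satisfies the line constraints. So the system has exactly one solution $w$.

*The linear program.* Consider all sets $U$ that consist of the points of one constraint and one further arbitrary point. For each $U$, introduce a probability distribution on the assignments to $U$ that satisfy all constraints contained in $U$. There are at most $q^{d+1}$ such assignments. Require any two distributions to have the same marginal on the intersection of their domains. This is a linear system of polynomial size.

Let $x_{p,a}$ be the probability of $u(p)=a$, and let $X\subseteq[0,1]^{V\times\mathbb F_q}$ be the set of all vectors $x$ obtained in this way. It contains the incidence vector $\chi_w$ of the graph of $w$.

**Lemma 5.5.** *Every $x\in X$ other than $\chi_w$ is a convex combination of $\chi_w$ and a vector $r\in[0,1]^{V\times\mathbb F_q}$ with $\|r\|_1=m$ and $\|r\|_2^2\le42m/d$.*

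*Proof.* We start with an averaging argument. Suppose that nonnegative numbers $\lambda_p$ and $\lambda_\ell$ for points and lines satisfy
$$\lambda_p\le\lambda_\ell\le(1-d^{-2})^{-1}\,\mathop{\mathbb E}_{v\in\ell}\lambda_v\qquad\text{whenever }p\in\ell.\tag{3}$$
Let $\bar\lambda=\mathbb E_{v\in V}\lambda_v$. Applying (3) in each of the $d$ directions gives $\lambda_p\le(1-d^{-2})^{-d}\bar\lambda$. Therefore
$$\lambda_p\le(1+2/d)\bar\lambda\qquad\text{and}\qquad\lambda_\ell\le2\bar\lambda.\tag{4}$$

Two distinct polynomials of degree less than $d$ agree on at most a fraction $d/q\le d^{-2}$ of a line. Hence (3) and (4) hold for
$$\lambda_p=\Pr[u(p)\ne w(p)],\qquad\lambda_\ell=\Pr[u|_\ell\ne w|_\ell].$$
We keep this meaning of $\lambda$ from now on.

Let $u$ and $u'$ be independent samples from the same local distribution, and let $G_p$ be the event $u(p)=u'(p)\ne w(p)$. Put
$$e(p,v)=\Pr[G_p\wedge\neg G_v].$$
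This is well defined, because the marginals on $\{p,v\}$ are consistent. We bound its average from both sides.

*Lower bound.* Fix $p$ and $a\ne w(p)$ with $x_{p,a}>0$. Conditioning on $u(p)=a$ gives a distribution for every constraint, and these distributions agree on single points. Let $\kappa_v$ and $\kappa_\ell$ be the probabilities that two independent conditioned samples differ at $v$ and on $\ell$. These numbers also satisfy (3).

Suppose that $\bar\kappa<1/10$. By (4), all $\kappa_v$ and $\kappa_\ell$ are below $1/5$. So each point $v$ has a value $w'(v)$ of probability above $4/5$. Each line has a polynomial of probability above $4/5$, which must agree with $w'$. Every other constraint involves at most three points, and these take their $w'$-values simultaneously with positive probability. Thus $w'$ is a solution with $w'(p)=a$, contradicting uniqueness. Hence $\bar\kappa\ge1/10$ for all such $p$ and $a$, and
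$$\mathop{\mathbb E}_{p,v}e(p,v)\ge\frac1{10}\,\mathop{\mathbb E}_p\sum_{a\ne w(p)}x_{p,a}^2.\tag{5}$$

*Upper bound.* For independent uniform points $p$ and $v$, let $v_i$ take its first $i$ coordinates from $v$ and the others from $p$. Let $\ell_i$ be the line in direction $i$ through $v_{i-1}$ and $v_i$. We have $e(p,v_0)=0$, and the distribution on $\{p\}\cup\ell_i$ shows
$$e(p,v_i)\le e(p,v_{i-1})+e(v_{i-1},v_i).$$

Given $\ell_i$, the points $v_{i-1}$ and $v_i$ are uniform on $\ell_i$. The event $G_{v_{i-1}}$ requires both samples on $\ell_i$ to differ from $w$. By (4), this has probability at most $4\bar\lambda^2$. Fix two such samples. If they are distinct, then they agree at $v_{i-1}$ with probability at most $d^{-2}$. If they are equal, then $\neg G_{v_i}$ means that they agree with $w$ at $v_i$, which also has probability at most $d^{-2}$. Summing over $i$ gives $\mathbb E_{p,v}\,e(p,v)\le4\bar\lambda^2/d$. Together with (5),
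$$\mathop{\mathbb E}_p\sum_{a\ne w(p)}x_{p,a}^2\le40\bar\lambda^2/d.\tag{6}$$

*Decomposition.* Let $\mu=\max_p\lambda_p>0$ and $r=(x-(1-\mu)\chi_w)/\mu$. For every $p$, the entries $r_{p,a}$ are nonnegative and sum to 1. By (4), the entries $r_{p,w(p)}$ sum to $m(1-\bar\lambda/\mu)\le2m/d$. By (6) and $\mu\ge\bar\lambda$, the squares of the other entries sum to at most $40m/d$. $\square$

*Proof of Theorem 5.4.* We may assume that the guarantee is critical. Let $E$ consist of $k$ copies $B_1,\dots,B_k$ of $V\times\mathbb F_q$. Let $D_i$ be the set of $z\in[0,1]^E$ with
$$z(B_i)\ge\lfloor\alpha_im\rfloor+1\ \text{ if $i$ is minimized},\qquad z(B_i)\le\lceil m/\alpha_i\rceil-1\ \text{ if $i$ is maximized}.$$
Here we may take $\alpha$ to be rational, by increasing it slightly. Each $D_i$ has only 0/1 vertices. Define
$$Y=\operatorname{conv}\bigl(\{(x,\dots,x)\mid x\in X\}\cup D_1\cup\dots\cup D_k\bigr).$$
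By Balas's formulation for the convex hull of a union of polytopes [Bal98], $Y$ is the projection of a linear system that can be written down in polynomial time.

We claim that $(r,\dots,r)\in\operatorname{conv}(D_1\cup\dots\cup D_k)$ for every $r$ from Lemma 5.5. For a constant $\omega\in(0,1)$ define, coordinate by coordinate,
$$r^+_\omega=\frac{\min\{r,\omega\}}{\omega},\qquad r^-_\omega=\frac{\max\{r-\omega,0\}}{1-\omega}.$$
Both vectors lie in the unit cube, and $r=\omega r^+_\omega+(1-\omega)r^-_\omega$. The entries of $r$ that exceed $\omega$ sum to at most $\|r\|_2^2/\omega$. So, as $d\to\infty$,
$$\|r^+_\omega\|_1\ge(1/\omega-o(1))m,\qquad\|r^-_\omega\|_1=o(m).$$
For sufficiently large $d_0$, the following combinations prove the claim.

- If all objectives are minimized, choose $\omega_i\in(0,1/\alpha_i)$ with sum 1. Let $z^i$ equal $r^+_{\omega_i}$ on $B_i$ and $r^-_{\omega_j}$ on each other block $B_j$. Then $z^i\in D_i$ and $\sum_i\omega_iz^i=(r,\dots,r)$.
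- If both objectives are maximized, take $\omega=1/2$ and average $(r^-_\omega,r^+_\omega)\in D_1$ and $(r^+_\omega,r^-_\omega)\in D_2$.
- If objective 1 is minimized and objective 2 is maximized, take $\omega=1/(2\alpha_1)$. Combine $(r^+_\omega,r^+_\omega)\in D_1$ and $(r^-_\omega,r^-_\omega)\in D_2$ with coefficients $\omega$ and $1-\omega$.

By the claim and Lemma 5.5, $Y$ is the convex hull of $(\chi_w,\dots,\chi_w)$ and the vertices of the $D_i$. So the promise holds.

Let $c_i$ be the incidence vector of $B_i$ and let $b=(m,\dots,m)$. The vertex $(\chi_w,\dots,\chi_w)$ has value $b$, and no other vertex $\alpha$-dominates $b$. An algorithm for $\mathrm D^\alpha$ must therefore return this vertex, which contains the satisfying assignment. $\square$

### 5.3 Mean Cycles

The same trade-off occurs for a classical problem. Its objectives are averages, so it is not a linear problem in the sense of Definition 2.1.

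**Definition 5.6 (Multi-Objective Mean Cycle).** An instance of $\mathrm{MC}^\leftarrow$ is a directed graph with arc weights $c_1,\dots,c_k$ in $\mathbb N$. The solutions are the simple directed cycles $C$, with values $c_i(C)/|C|$.

**Theorem 5.7.** *For rational $\alpha$, the notion $\mathrm D^\alpha$-$\mathrm{MC}^\leftarrow$ is polynomial-time solvable if $(\leftarrow,\alpha)$ is basic. Otherwise it is NP-hard, even for weights in $\{0,1\}$.*

*Proof.* A weighted sum of the objectives is again a cycle mean, so the first part follows from Karp's algorithm [Kar78].

For hardness, let the guarantee be critical. It is NP-complete to decide whether a directed graph $G$ contains vertex-disjoint paths from $s_1$ to $t_2$ and from $s_2$ to $t_1$ [FHW80]. As in [GKR+03], we use copies of $G$ as crossings.

Create vertices $v_{i,l}$ for *lanes* $i\in[k]$ and *columns* $l=0,\dots,k-1$. Between columns $l-1$ and $l$ insert a new copy of $G$ with the arcs
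$$v_{l,l-1}\to s_1,\qquad v_{l+1,l-1}\to s_2,\qquad t_1\to v_{l,l},\qquad t_2\to v_{l+1,l}.$$
Every lane $i\notin\{l,l+1\}$ receives the arc $v_{i,l-1}\to v_{i,l}$. Call all arcs created so far *inner arcs*, and let $\nu$ be their number. Finally, add a return path $R_i$ from $v_{i,k-1}$ to $v_{i,0}$ for each lane.

If the disjoint paths exist, use them in all copies of $G$. This permutes the lanes cyclically, so there is a simple cycle that contains every $R_i$.

Suppose that they do not exist, and let a simple cycle contain exactly the return paths $R_i$ with $i\in I\ne\emptyset$. Its remainder consists of disjoint paths from column 0 to column $k-1$ that permute $I$. Two of these paths could change their order only by crossing in a copy of $G$. Hence the permutation is the identity, and $|I|=1$.

It remains to choose lengths, weights, and bounds $b$ with two properties: a cycle through all return paths meets $b$, and every cycle that $\alpha$-dominates $b$ contains at least two return paths.

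- *All objectives are minimized.* Choose rational $\omega_i\in(0,1/\alpha_i)$ with sum 1. Give $R_i$ length $\omega_iL$ and put $b_i=\omega_i+\nu/L$. Here $L=O(\nu)$ is chosen so that the lengths are integers and $\alpha_ib_i<1$. Let $c_i$ be 1 on $R_i$ and on inner arcs, and 0 elsewhere. A cycle with at most one return path has mean 1 in some objective.
- *Both objectives are maximized.* Let each $R_i$ be a single arc, let $c_i$ be its incidence vector, and put $b_1=b_2=1/(\nu+2)$. A cycle with two positive means contains both arcs.
- *Objective 1 is minimized and objective 2 is maximized.* Let $R_1$ be a single arc with incidence vector $c_1=c_2$. Give $R_2$ length $L>\alpha_1(\nu+1)$, and put $b=(1/L,\,1/(L+\nu+1))$. The second objective forces $R_1$ into the cycle. The first then forces a length above $\nu+1$, and hence $R_2$.

In each case, $\mathrm D^\alpha$ returns a cycle if and only if the disjoint paths exist. $\square$

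*Further research:* Our results do not determine the region of minimum $s$-$t$ cut or bipartite vertex cover under $\mathrm P\ne\mathrm{NP}$. We also do not know whether Theorem 5.4 holds without auxiliary variables, or under $\mathrm P\ne\mathrm{NP}$ alone.
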